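# t-DIVERGENCE: A SHORT PROOF OF THE INFLUENCE FUNCTION FORMULA WITH APPLICATION TO ROBUST STATISTICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note gives a short proof of the influence function formula for the minimum t-functional, the main theorem of Paul, Chakraborty & Das (2024). The proof compares the divergence at two parameter values and completes a square. It uses no estimating equation, and it establishes the existence of the influence function, which the original argument assumes. The printed formula contains two slips, so we give a counterexample to it and prove the corrected statement in every dimension.

## 1 THE t-DIVERGENCE

The sensitivity of an estimator to outliers is commonly measured by its influence function (Hampel, 1974). For a minimum divergence estimator, this function is usually found by differentiating an estimating equation along the path of contaminated minimisers, which must first be known to be differentiable. We avoid this step by working with values of the divergence.

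Put $\phi(z)=z\tan^{-1}z$. For probability measures $P,Q$ with densities $p,q$ relative to $\mu$, the t-divergence of Paul et al. (2024) is

$$D(P,Q)=\int\phi(p-q)\,d\mu .$$

We need three elementary properties, proved in Appendix A.

1. The function $\phi$ is even and is positive away from $0$. Its derivatives satisfy
$$\rho(z):=\phi'(z)=\tan^{-1}z+\frac{z}{1+z^2}\in\Big(-\frac\pi2,\frac\pi2\Big),\qquad \phi''(z)=\frac{2}{(1+z^2)^2}\in(0,2].$$
2. $D$ is finite, and $|D(P,Q)-D(\tilde P,\tilde Q)|\le\frac\pi2\big(\|p-\tilde p\|_1+\|q-\tilde q\|_1\big)$.
3. For real $r,a,c$ there is a $\xi$ with $|\xi-r|\le|a|+|c|$ such that
$$\phi(r+a+c)-\phi(r+c)-\phi(r+a)+\phi(r)=ac\,\phi''(\xi).$$

## 2 APPLICATIONS

**Application to Robust Statistical Inference** Consider a model $\{F_\theta:\theta\in\Theta\subseteq\mathbb R^k\}$ with densities $f_\theta$, and a distribution $G$ with density $g$ that need not belong to the model. The minimum t-functional $T(G)$ is a minimiser of $\theta\mapsto D(G,F_\theta)$, with ties broken arbitrarily. Its existence and continuity are treated in Theorem 2.

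As in the original theorem, let $\mu$ be counting measure on a countable set $\mathcal X$. For $y\in\mathcal X$, put

$$G_\epsilon=(1-\epsilon)G+\epsilon\delta_y,\qquad \theta_\epsilon=T(G_\epsilon),\qquad IF(y;T,G)=\lim_{\epsilon\downarrow0}\frac{\theta_\epsilon-\theta_0}{\epsilon}.$$

Write $\dot f(x)$ and $\ddot f(x)$ for the gradient and Hessian of $\theta\mapsto f_\theta(x)$ at $\theta_0$, and set

$$r=f_{\theta_0}-g,\qquad w=\phi''(r)=\frac2{(1+r^2)^2},\qquad J=\sum_{x\in\mathcal X}\big[w\,\dot f\dot f^{\top}+\rho(r)\,\ddot f\,\big].$$

**Theorem 1.** *Under assumptions H1–H3 of Appendix C, the influence function exists and equals*

$$IF(y;T,G)=J^{-1}\Big(w(y)\dot f(y)-\sum_{x\in\mathcal X}g(x)w(x)\dot f(x)\Big).\tag{1}$$

In particular, $|IF(y;T,G)|\le4\|J^{-1}\|\sup_x|\dot f(x)|$, so the influence function is bounded whenever $\dot f$ is. Appendix D shows that (1) holds under the original assumptions as well.

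For $k=1$ and $u_\theta=\partial_\theta\log f_\theta$, we have $\dot f=fu$ and $\ddot f=f(u^2+u')$, all evaluated at $\theta_0$. Formula (1) then reads

$$IF(y;T,G)=\frac{\dfrac{2f(y)u(y)}{(1+r(y)^2)^2}-\displaystyle\sum_x\frac{2gfu}{(1+r^2)^2}}{\displaystyle\sum_x\Big[\frac{2f^2u^2}{(1+r^2)^2}+\rho(r)f\,(u^2+u')\Big]}.\tag{2}$$

The version printed by Paul et al. (2024) lacks the factor $2$ in the upper sum, and has $f^2uu'$ in place of $f^2u^2$ in the lower one.

**Application to the Bernoulli Model** Both corrections are necessary. Take $F_\theta=\mathrm{Bernoulli}(\theta)$, $\Theta=[1/4,3/4]$, $G=F_{1/3}$ and $y=1$. For small $\epsilon$ we have $G_\epsilon=F_{1/3+2\epsilon/3}$, so the influence function is $2/3$. Formula (2) agrees, giving $(8/3)/4$. The printed formula gives $(7/3)/(-3)=-7/9$. Correcting only its numerator gives $-8/9$, and correcting only its denominator gives $7/12$.

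**Comparison with Earlier Derivations** Formula (1) is a special case of the general expression of Ghosh (2015, Section 2). Both that paper and Paul et al. (2024) differentiate the estimating equation, taking for granted that $\theta_\epsilon$ is differentiable and that derivatives pass under the sum. That formal calculation is already brief. The simplification here concerns the complete proof.

The usual way to complete the calculation is to show that the estimating function is continuously differentiable in $(\theta,\epsilon)$, apply the implicit function theorem, and identify the resulting branch of roots with the minimisers. We replace those steps, and the calculation itself, by Property 3 and one inequality. Table 1 summarises the difference.

Table 1: Ingredients of the two arguments.

| Ingredient | Paul et al. (2024) | This note |
|---|---|---|
| Estimating equation at $G_\epsilon$ | used | not used |
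| Differentiation of a series along $\theta_\epsilon$ | assumed valid | not used |
| Existence of the influence function | assumed | proved from $\theta_\epsilon\to\theta_0$ |
| Common support and unique minimisers | assumed | not used |
| Termwise Hessian at $G$ | assumed | assumed |

The tools are classical. Completing the square, and the form of our assumptions, are adapted from the proof of asymptotic normality of M-estimators in van der Vaart (1998, Theorem 5.23). Property 3 is the mean value theorem on a rectangle (Rudin, 1976, Theorem 9.40). Rigorous differentiability results for other divergences are due to Beran (1977), for the Hellinger distance, and to Geenens et al. (2024, Theorem 19), for Csiszár divergences on finite spaces. None of these results is invoked in the proofs below.

## A PROOF OF PROPERTIES

**Proof of Property 1.** The factors $z$ and $\tan^{-1}z$ are odd and have the same sign. Differentiation gives the two formulas. The function $\rho$ is strictly increasing, with limits $\pm\pi/2$ at $\pm\infty$.

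**Proof of Property 2.** By Property 1, $\phi$ is $\frac\pi2$-Lipschitz, and $\phi(0)=0$. Integration gives both claims.

**Proof of Property 3.** Apply the mean value theorem to $z\mapsto\phi(z+c)-\phi(z)$. The left side becomes $a[\rho(z+c)-\rho(z)]$ for some $z$ between $r$ and $r+a$. Now apply it to $\rho$ between $z$ and $z+c$.

## B EXISTENCE OF THE t-ESTIMATE

The next statement is Theorem 2 of Paul et al. (2024), whose Hellinger analogue is in Beran (1977). The proof of Theorem 1 does not use it, but it gives a sufficient condition for the convergence in H1. Here $\mu$ is arbitrary.

**Theorem 2.** *Suppose that $\Theta$ is compact, the model is identifiable, and $\theta\mapsto f_\theta(x)$ is continuous for $\mu$-almost every $x$. Then:*

1. *A minimiser $T(G)$ exists for every distribution $G\ll\mu$.*
2. *If this minimiser is unique and $\|g_n-g\|_1\to0$, then $T(G_n)\to T(G)$.*
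3. *$T(F_\theta)=\theta$ throughout $\Theta$.*

*Proof.* If $t_n\to t$ in $\Theta$, then $\|f_{t_n}-f_t\|_1=2\int(f_t-f_{t_n})^+d\mu\to0$ by dominated convergence, with majorant $f_t$ (Scheffé's argument). By Property 2, $D(G,F_\theta)$ is therefore jointly continuous in $(g,\theta)$, with the $L^1$ distance on densities.

**Proof of part (1)**: A continuous function on a compact set has a minimiser.

**Proof of part (2)**: Pass to the limit along a convergent subsequence of $T(G_n)$ in the inequality $D(G_n,F_{T(G_n)})\le D(G_n,F_{T(G)})$. The limit point minimises $D(G,F_\theta)$, so it is $T(G)$. By compactness the whole sequence converges.

**Proof of part (3)**: By Property 1, $D(F_\theta,F_t)\ge0$, with equality exactly when $F_t=F_\theta$, that is, when $t=\theta$. □

## C PROOF OF THEOREM 1

Put $h=\mathbf 1_{\{y\}}-g$, so that $G_\epsilon$ has density $g+\epsilon h$, and put $d_s=f_{\theta_0+s}-f_{\theta_0}$. The assumptions are as follows.

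**H1** The point $\theta_0$ is interior to $\Theta$. Minimisers $\theta_\epsilon$ exist for small $\epsilon$ and tend to $\theta_0$ as $\epsilon\downarrow0$.

**H2** Each $f_\theta(x)$, and the sum $D(G,F_\theta)=\sum_x\phi(f_\theta-g)$, is twice differentiable at $\theta_0$. The Hessian of the sum can be computed termwise, so that it equals $J$, and it is invertible.

**H3** There is a summable function $m$ such that $|h(x)d_s(x)|\le m(x)|s|$ for all $x$ and all $s$ in a fixed neighbourhood of $0$.

Assumption H3 is automatic when $\mathcal X$ is finite. It also holds, with $m=K|h|$, whenever $|\nabla f_\theta(x)|\le K$ for all $x$ and all $\theta$ near $\theta_0$.

*Proof.* Let $b=\sum_x hw\dot f$, which is the vector in parentheses in (1). The series converges because H3 gives $|h\dot f|\le m$. The displacement $s_\epsilon=\theta_\epsilon-\theta_0$ minimises

$$M_\epsilon(s)=D(G_\epsilon,F_{\theta_0+s})-D(G_\epsilon,F_{\theta_0})=\sum_x\big[\phi(r+d_s-\epsilon h)-\phi(r-\epsilon h)\big].$$

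**Step 1: Expansion.** Property 3, with $a=d_s(x)$ and $c=-\epsilon h(x)$, gives

$$M_\epsilon(s)=M_0(s)-\epsilon\sum_x h\,d_s\,\phi''(\xi),\qquad |\xi-r|\le|d_s|+\epsilon|h|.$$

Let $(s,\epsilon)\to(0,0)$ with $s\neq0$. The quotient $h\,[d_s\phi''(\xi)-w\dot f^\top s]/|s|$ tends to $0$ at each $x$ and is at most $4m$ in absolute value. By dominated convergence, the last sum is $b^\top s+o(|s|)$. Since $M_0$ has an interior minimum at $0$ with invertible Hessian $J$, the matrix $J$ is positive definite and $M_0(s)=\frac12s^\top Js+o(|s|^2)$. Hence

$$M_\epsilon(s)=\tfrac12s^\top Js-\epsilon\,b^\top s+o(|s|^2+\epsilon^2),\tag{3}$$

which also holds trivially for $s=0$.

**Step 2: Comparison.** Put $e=s_\epsilon-\epsilon J^{-1}b$, so that $|s_\epsilon|^2=O(|e|^2+\epsilon^2)$. By H1, the point $\theta_0+\epsilon J^{-1}b$ lies in $\Theta$ for small $\epsilon$, and (3) applies at both $s_\epsilon$ and $\epsilon J^{-1}b$. Completing the square,

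$$0\ \ge\ M_\epsilon(s_\epsilon)-M_\epsilon(\epsilon J^{-1}b)\ =\ \tfrac12e^\top Je+o(|e|^2+\epsilon^2).$$

If $\lambda>0$ is the least eigenvalue of $J$, this yields $(\lambda/2-o(1))|e|^2\le o(\epsilon^2)$. Thus $e=o(\epsilon)$, that is, $(\theta_\epsilon-\theta_0)/\epsilon\to J^{-1}b$. □

## D SCOPE OF THE ASSUMPTIONS

We check that no case of the original theorem, once corrected, is lost.

Paul et al. (2024) take $\theta_0$ to be interior and assume that $T$ is Gateaux differentiable (their A3). This implies H1. They differentiate the objective under the sum once to obtain the estimating equation, and again by their A4. Together with the invertibility that the formula presupposes, this is H2.

They further assume, without specifying a criterion, that the contaminated estimating equation

$$\sum_x\psi_x(\theta_\epsilon,\epsilon)=0,\qquad \psi_x(\theta,\epsilon)=\rho\big(f_\theta(x)-g(x)-\epsilon h(x)\big)\nabla f_\theta(x),$$

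can be differentiated termwise. There are two ways to read this assumption.

1. *As the standard domination criterion.* The partial derivatives of $\psi_x$ then have a summable majorant $m_0(x)$ near $(\theta_0,0)$. Since $|f_\theta-g-\epsilon h|\le1$ and $\phi''\ge\frac12$ on $[-1,1]$,
$$|h\nabla f_\theta|\le2\,|\partial_\epsilon\psi_x|\le2m_0 .$$
The mean value theorem gives H3 with $m=2m_0$, so Theorem 1 applies.

2. *As the bare assertion that the termwise derivatives at $\epsilon=0$ sum to zero.* These derivatives are $[w\dot f\dot f^\top+\rho(r)\ddot f\,]\,IF-hw\dot f$. The assumption is then the equation $J\cdot IF=b$ itself, which is (1).

Formula (1) therefore holds under either reading.
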